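# A Counting Proof of the Greedy Lower Bounds for the Oven Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Oven Scheduling Problem (OSP) is a parallel batch scheduling problem from the manufacturing of electronic components. Lower bounds for it are obtained from a relaxation with a single machine of capacity $c$ and jobs of unit size, in which every job has an interval of admissible processing times. Da Ros, Lackner and Musliu showed by an exchange argument that a greedy algorithm, GAC+, minimizes both the number of batches and the cumulative processing time in this relaxation. We give a shorter, self-contained proof that consists of one induction and one use of the pigeonhole principle. It shows that the $k$-th longest greedy batch is never longer than the $k$-th longest batch of any feasible solution of the relaxation. Both optimality statements follow at once.

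## 1 Introduction

Hardening electronic components in ovens consumes much energy, so manufacturers let several jobs share one run of an oven. Jobs can do so only if they fit into the oven and tolerate a common processing time. Problems of this type belong to the field of batch scheduling, which is surveyed by Fowler and Mönch [6].

Lackner et al. [7] formulated the Oven Scheduling Problem (OSP) for this setting. Since the OSP is NP-hard, quickly computable lower bounds are useful for judging heuristic schedules. Da Ros, Lackner and Musliu [4] derive such bounds from a relaxation with one machine and unit-size jobs. Their main theorem [4, Theorem 1] states that the greedy algorithm GAC+ solves this relaxation optimally for two objectives, the number of batches and the cumulative processing time.

Minimizing the number of batches in the relaxation amounts to partitioning an interval graph into cliques of bounded size, which has long been known to be tractable (see Bodlaender and Jansen [1]). Finke et al. [5] give a greedy algorithm and a min–max formula. Oulamara et al. [8] study batching with interval compatibilities in a flowshop. The proof in [4] extends that of [5, Theorem 4] to the second objective. It exchanges jobs between the batches of an optimal solution in order to make that solution agree with the greedy one.

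In this paper, we replace the exchanges by a count. The algorithm and its optimality are not new, and our contribution is the proof:

- We prove the theorem of [4] in full, for every capacity and every way of breaking ties, without relying on any earlier result.
- We treat both objectives with one inequality, which compares the greedy solution batch by batch with an arbitrary feasible solution of the relaxation.

Section 2 describes the problem and the algorithm. Section 3 contains the theorem, the resulting bounds and the proofs. Section 4 relates the argument to earlier ones, and Section 5 concludes. An example is worked out in the appendix.

## 2 The Oven Scheduling Problem

We recall only what the bounds need and refer to [7] for the complete model. Every machine $m\in\mathcal M$ has a capacity $c_m$. Every job $j\in\mathcal J$ has a positive integer size $s_j$, an attribute $a_j$, a set $\mathcal E_j\subseteq\mathcal M$ of eligible machines, and minimal and maximal processing times $0\le mint_j\le maxt_j$. A feasible schedule partitions the jobs into batches that obey, among others, the following rules:

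- **Attributes:** All jobs of a batch have the same attribute.
- **Machines:** A batch runs on a machine that is eligible for all its jobs and whose capacity is at least their total size.
- **Processing times:** The processing time of a batch lies in $[mint_j,maxt_j]$ for each of its jobs $j$.

### 2.1 The relaxation OSP\*

An instance of OSP\* is a finite set $\mathcal I$ of unit-size jobs together with an integer capacity $c\ge1$. A *feasible solution* partitions $\mathcal I$ into batches of at most $c$ jobs and gives each batch a processing time that lies in the intervals of all its jobs.

In [4], the jobs of a batch are required to have pairwise intersecting intervals. This is the same condition: either form says that the largest $mint_j$ in the batch is at most every $maxt_j$ in it.

### 2.2 Solution method for OSP\*

*Algorithm GAC+* [4]. List the jobs by non-increasing $mint_j$, with ties in any order. For $k=1,2,\dots$, as long as unplaced jobs remain, do the following:

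1. Call the first unplaced job the *label* of batch $B_k$. Its minimal processing time $T_k$ is the processing time of $B_k$.
2. Scan the unplaced jobs in list order and add to $B_k$ each job $j$ with $T_k\in[mint_j,maxt_j]$, until $B_k$ holds $c$ jobs or the list ends.

Each batch contains its label, so the algorithm terminates with a feasible solution $B_1,\dots,B_b$, where $T_1\ge\dots\ge T_b$. We write $GACb(\mathcal I,c)=b$ and $GACp(\mathcal I,c)=T_1+\dots+T_b$.

All jobs that are unplaced in iteration $k$ have $mint_j\le T_k$. The scan therefore rejects a job only if $maxt_j<T_k$.

## 3 Lower bounds on the number of batches and the processing time

### 3.1 Formal statement

**Theorem 1.** *Consider any set $\mathcal I$ of unit-size jobs and any integer capacity $c\ge1$. Let $O_1,\dots,O_q$ be a feasible solution of OSP\*, numbered so that its processing times satisfy $P_1\ge\dots\ge P_q$. Then*

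$$q\ge b\qquad\text{and}\qquad P_k\ge T_k\quad\text{for } k=1,\dots,b. \tag{1}$$

*In particular, $GACb(\mathcal I,c)$ is the minimum number of batches and $GACp(\mathcal I,c)$ is the minimum cumulative processing time.*

The last sentence is Theorem 1 of [4].

To state the bounds for the OSP, fix an attribute $r$. As in [4], a job $j$ of attribute $r$ is *large* if $s_j+s_{j'}>\max_{m\in\mathcal E_j}c_m$ for every other job $j'$ of attribute $r$. Let $J_r^l$ be the set of these jobs. Let $\mathcal I_r$ consist of $s_j$ unit-size copies of each remaining job $j$ of attribute $r$, and put $C=\max_{m\in\mathcal M}c_m$.

**Corollary 2** ([4]). *In every feasible OSP schedule, the number $b_r$ of batches with attribute $r$ and their cumulative processing time $p_r$ satisfy*

$$b_r\ge|J_r^l|+GACb(\mathcal I_r,C),\qquad p_r\ge\sum_{j\in J_r^l}mint_j+GACp(\mathcal I_r,C).$$

### 3.2 Proof of the bounds

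*Proof of Theorem 1.* We show by induction on $k\le b$ that $O_k$ exists and $P_k\ge T_k$. Fix $k$ and assume this for all smaller indices.

Call a job $j$ *long* if $mint_j\ge T_k$. Let $B_i$ be the last of $B_1,\dots,B_{k-1}$ that contains fewer than $c$ long jobs, with $i=0$ if there is none. Let $S$ be the set of long jobs in $B_{i+1},\dots,B_k$. Each of $B_{i+1},\dots,B_{k-1}$ contains $c$ long jobs, and the label of $B_k$ is long. Hence

$$|S|>(k-1-i)\,c. \tag{2}$$

No job of $S$ lies in $O_1,\dots,O_i$. For $i=0$ there is nothing to show, so let $i\ge1$. The long jobs come first in the list and did not fill $B_i$, so the scan for $B_i$ reached every job $j\in S$ and rejected it. With the induction hypothesis, this gives

$$maxt_j<T_i\le P_i\le\dots\le P_1, \tag{3}$$

so $j$ cannot be in any of $O_1,\dots,O_i$.

By (2), the set $S$ does not fit into the $k-1-i$ batches $O_{i+1},\dots,O_{k-1}$. Some $j\in S$ therefore lies in a batch $O_h$ with $h\ge k$. Thus $O_k$ exists and

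$$P_k\ge P_h\ge mint_j\ge T_k.$$

This proves (1). Since processing times are non-negative, summing gives $P_1+\dots+P_q\ge T_1+\dots+T_b$. ∎

*Proof of Corollary 2.* Each large job $j$ is alone in its batch, which runs for at least $mint_j$. In the other batches of attribute $r$, replace every job by its unit-size copies. The result is a feasible solution of OSP\* for $(\mathcal I_r,C)$ with unchanged processing times, and Theorem 1 applies to it. ∎

## 4 Comparison with earlier proofs

**The exchange argument.** The proof in [4] is an induction over the number of jobs with the following steps:

1. Both optimal values are observed to be monotone under the removal of jobs.
2. An optimal solution is chosen whose batch containing the first job overlaps $B_1$ as much as possible.
3. The cases $|B_1|<c$ and $|B_1|=c$ are treated separately.
4. In the second case, two jobs are swapped, and both altered batches are checked for compatibility and processing time.

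None of these steps occurs in Section 3.2. There, the instance and the competing solution stay fixed, and that solution need not be optimal. Full and non-full batches are handled together by the choice of $i$. The only facts to check are the count (2) and the inequality (3).

**Origin of the idea.** Going back to the last slot with spare capacity and counting the jobs after it is a classical device. It is familiar from the analysis of earliest-deadline-first scheduling and from the block argument of Coffman and Graham [3]. Chang, Gabow and Khuller [2] use overloaded intervals to analyze infeasible instances of a related model with at most one batch per time slot. For feasible instances, they prove optimality by exchanges. Our proof adapts the classical device by measuring spare capacity with respect to the long jobs only, which lets one count bound each individual processing time.

**Certificates.** The index $i$ and the set $S$ depend only on the greedy solution. With $T_0=\infty$, the intervals of all jobs in $S$ lie inside $[T_k,T_i)$, and by (2) these jobs need at least $k-i$ batches. Start from $k=b$ and repeatedly replace $k$ by $i$ until $0$ is reached. This produces groups of jobs in disjoint ranges that together need at least $b$ batches.

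A min–max formula for this kind of batching is already due to Finke et al. [5], and we claim no novelty for the existence of such certificates. Our account of the proof of [5, Theorem 4] relies on [4], and we have not compared our argument with the proof of that formula.

## 5 Conclusion

We proved the optimality of GAC+ for unit-size jobs on a single machine with one pigeonhole argument, and recovered from it the corresponding lower bounds for the OSP. Inequality (1) also shows that GAC+ is optimal for OSP\* whenever a batch of duration $P$ costs $f(P)$, where $f$ is non-negative and non-decreasing. The two objectives of [4] are the cases $f(P)=1$ and $f(P)=P$. Whether a similar count gives tighter bounds when machine eligibility is taken into account is a question for future work.

## A Appendix

### A.1 Detailed example for the counting argument

Let $c=2$ and consider the following six jobs.

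| $j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $mint_j$ | 9 | 7 | 6 | 5 | 3 | 2 |
| $maxt_j$ | 10 | 8 | 8 | 7 | 9 | 4 |

GAC+ builds four batches with cumulative processing time $23$. The next table lists them with the quantities used in the proof of Theorem 1.

| $k$ | $B_k$ | $T_k$ | long jobs | $i$ | $S$ |
|---|---|---|---|---|---|
| 1 | $\{1,5\}$ | 9 | 1 | 0 | $\{1\}$ |
| 2 | $\{2,3\}$ | 7 | 1, 2 | 1 | $\{2\}$ |
| 3 | $\{4\}$ | 5 | 1, 2, 3, 4 | 1 | $\{2,3,4\}$ |
| 4 | $\{6\}$ | 2 | all | 3 | $\{6\}$ |

Consider $k=3$. The batch $B_1$ is full, but only one of its jobs is long, so $i=1$. The longest batch of any feasible solution runs for at least $9$, which is too long for jobs 2, 3 and 4. These three jobs cannot all be in the second longest batch. Hence a third batch exists, and it runs for at least $5$.

The certificate of Section 4 consists of the groups $\{6\}$, $\{2,3,4\}$ and $\{1\}$, which need $1+2+1=4$ batches.
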